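# Generic convergence of dual averaging for nonconvex distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether dual averaging finds stationary points of nonconvex constrained problems. Its steps are known to vanish, but this does not imply stationarity. We prove that failure is a measure-zero phenomenon. Take any cost with Lipschitz gradient and any tame compact convex set, for instance a spectrahedron. After almost every perturbation of the cost by a linear term and a ridge term, the iterates converge to a single stationary point. This holds for every differentiable proximal function and for the usual entropies. It also holds almost surely for distributed dual averaging over stochastic networks. For twice continuously differentiable costs and the Euclidean proximal function, the centralized limit is a strict local minimizer from almost every start. Local minimizers are approached at a polynomial rate whose exponent depends on neither the stepsize nor the network. Finally, two examples show that this exponent can be arbitrarily small, and that without the perturbation the iterates can diverge even for a convex cost.

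## 1. Introduction

Dual averaging (Nesterov, 2009), also called follow the regularized leader, adds up past gradients and maps their sum to the feasible set. Agents can average such sums without regard to the constraint, which makes the method well suited to unreliable networks (Duchi et al., 2012).

Liu et al. (2022) studied centralized and distributed dual averaging (CDA and DDA) for nonconvex constrained problems. They bounded the smallest squared distance between consecutive iterates by $\mathcal O(1/t)$. However, a large accumulated sum can hold the iterate almost still at a point that is far from stationary. Their bound therefore leaves convergence to stationarity open.

Later work shows that this obstacle is real. Anagnostides et al. (2026a) proved exponential lower bounds in potential games. In continuous time, Anagnostides et al. (2026b) constructed a $C^\infty$ cost on a box for which Euclidean dual averaging stays away from stationarity forever.

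The positive results known to us need special structure. The latter paper proves convergence of the Euclidean flow for analytic costs on polytopes. Liu et al. (2025) treat unconstrained problems, and Chen et al. (2026) analyze Bregman methods through a Kurdyka–Łojasiewicz inequality. Multiplicative weights converges in generic potential games (Kleinberg et al., 2009; Palaiopanos et al., 2017). Anagnostides et al. (2026a) point out that this had not been extended to general regularizers.

Our contributions are as follows. First, we prove that CDA converges to a stationary point for almost every perturbation of the cost (Theorem 1). The constraint may be curved and nonsmooth, and the cost need not satisfy any Łojasiewicz inequality. Second, we show that the Euclidean method typically finds a strict local minimizer, and we determine its rate (Theorem 2). Third, we extend the convergence and the rate to DDA over stochastic networks (Theorem 3). The main new step is Lemma 1. It implies that, away from points that are critical on a stratum of the constraint, iteration $t$ lowers the cost by at least a constant times $1/t$.

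Several tools are borrowed. Linear perturbations of tame problems were studied by Bolte et al. (2011) and Drusvyatskiy et al. (2016). Lemma 1 is in the spirit of the projection formula of Bolte et al. (2007). Saddle points are excluded by an invariant-cone version of the stable manifold approach of Lee et al. (2019).

*Notation.* For a compact convex set $\mathcal X\subset\mathbb R^m$, let $\Pi$ be the projection onto it, $\mathcal N_{\mathcal X}(x)$ its normal cone, and $F(v)=\arg\max_{x\in\mathcal X}\langle v,x\rangle$. The orthogonal projector onto a subspace $E$ is $P_E$. "Null" and "almost every" refer to Lebesgue measure.

## 2. Problem Statement

### 2.1 Optimization problem

We study
$$\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where $\mathcal X\subset\mathbb R^m$ is nonempty, compact and convex.

**Assumption 1.** Each $f_i$ is $C^1$ near $\mathcal X$, and $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$, with $L>0$.

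**Assumption 2.** The set $\mathcal X$ is *tame*, that is, definable in a fixed o-minimal structure on the real field.

Polytopes, spectrahedra, $\ell_p$ balls and all sets described by finitely many polynomials, exponentials and logarithms qualify. The cost need not be tame. We use three standard facts (van den Dries and Miller, 1996).

- **(T1)** Objects defined from tame data by first-order formulas are tame. Every tame family of nonempty sets has a tame selection.
- **(T2)** A tame set splits into finitely many $C^2$ cells, on each of which given tame maps are $C^2$. A tame subset of a cell has nonempty interior in it or has smaller dimension. Taking the closure preserves dimension.
- **(T3)** The members of a tame family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.

For $\theta=(c,\lambda)\in\mathbb R^m\times\mathbb R$, put
$$f_\theta(x)=f(x)+\frac\lambda2\|x\|^2-\langle c,x\rangle,\qquad L_\theta=L+|\lambda|.$$

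**Definition 1 (stationary point).** Let $\operatorname{res}(x)=\operatorname{dist}(-\nabla f_\theta(x),\mathcal N_{\mathcal X}(x))$. A point $x\in\mathcal X$ is stationary if $\operatorname{res}(x)=0$.

A stationary point of $f_\theta$ has residual at most $\|c\|+|\lambda|\max_{\mathcal X}\|x\|$ for $f$ itself. Our results apply with probability one when $\theta$ is drawn uniformly from an arbitrarily small ball.

### 2.2 Communication network

Agent $i$ knows only its own cost. At time $t$ the agents mix their variables with a random doubly stochastic matrix $P^{(t)}=(p_{ij}^{(t)})$ supported on the active links. We adopt the network model of Liu et al. (2022), which covers randomized gossip and Bernoulli link failures.

**Assumption 3.** Each $P^{(t)}$ is independent of the past. There is $\beta\in(0,1)$ such that, for all $t$,
$$\big\|\mathbb E[P^{(t)\top}P^{(t)}]-\mathbf 1\mathbf 1^\top/n\big\|_2\le\beta^2 .$$

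## 3. Dual Averaging Algorithm for Generic Nonconvex Problems

**Definition 2 (proximal function).** A proximal function is an $a^{-1}$-strongly convex function $d=d_0+d_1$ on $\mathcal X$. Here $d_0:\mathcal X\to\mathbb R$ is convex, continuous and tame, and $d_1:\mathbb R^m\to\mathbb R$ is convex and differentiable.

The choice $d_0=0$ gives all proximal functions of Liu et al. (2022). The choice $d_1=0$ includes the Shannon, Tsallis and von Neumann entropies.

Let $\nabla d^*(z)=\arg\max_{x\in\mathcal X}\{\langle z,x\rangle-d(x)\}$. CDA applied to $f_\theta$ is
$$x_t=\nabla d^*(z_t),\qquad z_{t+1}=z_t-\nabla f_\theta(x_t),\qquad z_0=0 .$$
Our $z_t$ has the opposite sign to that of Liu et al. (2022). Strong convexity gives
$$\|\nabla d^*(z)-\nabla d^*(z')\|^2\le a\,\langle z-z',\nabla d^*(z)-\nabla d^*(z')\rangle. \tag{1}$$
In particular, $\nabla d^*$ is $a$-Lipschitz.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and run CDA with $a<2/L_\theta$.

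i) For every $\lambda$ and almost every $c$, there is a stationary point $x^*$ such that $\frac1t\sum_{s<t}\|x_s-x^*\|\to0$.

ii) For almost every $\theta$, the whole sequence $x_t$ converges to a stationary point.

The exceptional null sets depend only on $\mathcal X$, $f$, $d_0$ and, in i), $\lambda$. They do not depend on $a$ or $d_1$.

**Theorem 2.** Suppose in addition that $f$ is $C^2$ near $\mathcal X$ and $d(x)=\|x-\hat x\|^2/(2a)$. For almost every $\theta$, every $a<1/L_\theta$ and almost every $\hat x\in\mathbb R^m$, CDA converges to a strict local minimizer $x^*$ of $f_\theta$ on $\mathcal X$. Moreover,
$$\|x_t-x^*\|+\operatorname{res}(x_t)=\mathcal O(t^{-\gamma})\quad\text{for every }\gamma<\gamma^* .$$
Here $\gamma^*>0$ is the least eigenvalue of the map $J$ in Lemma 4, with $\gamma^*=\infty$ at interior points. It depends only on $\mathcal X$, $f_\theta$ and $x^*$.

**Remark 1.** Changing $z_0$ amounts to adding a linear term to $d_1$. One null set in Theorem 1 therefore serves all initializations. Both theorems are asymptotic, so they are consistent with exponential worst-case lower bounds.

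### Proof of Theorem 1

We begin with the directions in which the dual variable can move almost for free. Let $h$ equal $d_0$ on $\mathcal X$ and $+\infty$ elsewhere. Call $(x,\eta)\in\mathcal X\times\mathbb R^m$ a *stalling pair* if for every $\varepsilon>0$ there are $u,u'\in\mathcal X$, $p\in\partial h(u)$ and $p'\in\partial h(u')$ with
$$\|u-x\|<\varepsilon,\quad \|p'-p-\eta\|<\varepsilon,\quad (1+\|p\|)\langle p'-p,u'-u\rangle<\varepsilon. \tag{2}$$

**Lemma 1.** There is a partition of $\mathcal X$ into finitely many $C^2$ manifolds, called strata, with the following property. If $(x,\eta)$ is a stalling pair, then $\eta$ is orthogonal at $x$ to the stratum containing $x$.

*Proof.* We first rule out a tame curve of stalling pairs $(x(s),\eta(s))$, $s\in I$, with $x$ of class $C^1$, $\eta$ continuous and $\langle\eta,\dot x\rangle>0$.

Suppose there is one. By (T1), choose the witnesses in (2) as tame functions of $(s,\varepsilon)$. The curves
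$$g_\varepsilon(s)=\big(u(s,\varepsilon),\,d_0(u(s,\varepsilon))\big)$$
are bounded by a constant $B$. By (T2) and (T3), they are $C^2$ outside a uniformly bounded number of points. For each coordinate, the set where its second derivative exceeds $K$ in modulus consists of a number of intervals that is bounded uniformly in $\varepsilon$ and $K$. Each such interval has length at most $4\sqrt{B/K}$.

For large $K$, the rest of $I$ thus contains an interval whose length is bounded below independently of $\varepsilon$. Along some sequence $\varepsilon\to0$ these intervals share a subinterval, which we center at $s=0$. After enlarging $K$, we have $\|\ddot g_\varepsilon\|\le K$ on it.

Fix $\varepsilon$ in this sequence and write $u(s)=u(s,\varepsilon)$. Let $p,p',u'$ be the witnesses at $s=0$, and put $\zeta=p'-p$. The function $\psi(s)=\langle p,u(s)\rangle-d_0(u(s))$ is maximal at $0$, so
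$$\psi(s)\ge\psi(0)-K(1+\|p\|)s^2/2 .$$
Using first $p'\in\partial h(u')$ and then $p\in\partial h(u(0))$, we get
$$\langle\zeta,u(s)\rangle+\psi(s)\le\langle p',u'\rangle-d_0(u')\le\langle\zeta,u'\rangle+\psi(0).$$
Together with (2), this gives
$$\langle\zeta,u(s)-u(0)\rangle\le\frac{\varepsilon}{1+\|p\|}+\frac K2(1+\|p\|)s^2 .$$
The choice $s=\sqrt\varepsilon/(1+\|p\|)$ yields $\langle\zeta,\dot u(0)\rangle\le\mathcal O(\sqrt\varepsilon)$. Now fix a small $s>0$, expand $u$ at $0$ and let $\varepsilon\to0$. We obtain
$$\langle\eta(0),x(s)-x(0)\rangle\le K\|\eta(0)\|s^2/2,$$
which contradicts $\langle\eta(0),\dot x(0)\rangle>0$.

Next, split $\mathcal X$ into $C^2$ cells. In a cell $M$, let $M'$ be the tame set of points $x$ having a stalling pair $(x,\eta)$ with $\eta$ not orthogonal to $M$. If $M'$ had interior in $M$, a tame selection $\eta(x)$ would be continuous on an open subset. A short tame curve in that subset would contradict the first part. Hence $M'$ is empty or has smaller dimension than $M$. Keep $M\setminus\overline{M'}$ as a stratum, and treat $M\cap\overline{M'}$ by induction on the dimension. ∎

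Call $x$ *critical* if $\nabla f_\theta(x)$ is orthogonal at $x$ to its stratum. Every stationary point is critical, because the strata lie in $\mathcal X$.

We also need the geometry of faces. Put $\nu(q)=q-\Pi(q)$. The map $q\mapsto(\Pi(q),\nu(q))$ is a homeomorphism from $\mathbb R^m$ onto the graph of $\mathcal N_{\mathcal X}$. Let $\mathcal R$ be the open set of points near which $\nu$ is $C^2$ with constant rank. Its complement is null by (T2). For $q\in\mathcal R$, put $E(q)=\ker D\nu(q)$. This subspace depends continuously on $q$.

**Lemma 2.** Suppose the open ball of radius $3r$ about $q^*$ lies in $\mathcal R$, and let $\|q-q^*\|<r$. Then the face $F(\nu(q))$ has affine hull $\Pi(q)+E(q)$. It contains $\Pi(q)+e$ for all $e\in E(q)$ with $\|e\|\le r$.

*Proof.* The fiber of $\nu$ through $q$ is the closed convex set $\nu(q)+F(\nu(q))$. By the constant rank theorem, inside the ball it is a manifold, with tangent space $E(q)$ at $q$. Its affine hull is therefore $q+E(q)$. Inside the ball the fiber is both open and closed in this hull, so it contains the whole section of the ball by the hull. ∎

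Define $\Phi_\lambda(q)=\nabla f(\Pi(q))+\lambda\Pi(q)+\nu(q)$. Stationary points $x$ correspond to solutions of $\Phi_\lambda(q)=c$, through $q=x-\nabla f_\theta(x)$ and $x=\Pi(q)$. Consider two properties of $\theta$.

- **(A)** Distinct critical points have distinct values of $f_\theta$.
- **(B)** Every solution $q$ of $\Phi_\lambda(q)=c$ lies in $\mathcal R$. The derivative $D\Phi_\lambda(q)$ exists and is invertible, and so is its compression $P_ED\Phi_\lambda(q)|_E$ to $E=E(q)$.

**Lemma 3.** For every $\lambda$, (A) holds for almost every $c$. Both (A) and (B) hold for almost every $\theta$.

*Proof.* We use three facts about a locally Lipschitz map between spaces of equal dimension (Federer, 1969, 3.1.6, 3.2.2, 3.2.3). It is differentiable almost everywhere. It sends null sets, and the set where its derivative is singular, to null sets. The set where its derivative is invertible is a countable union of Borel sets on which the map is bi-Lipschitz.

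For (A), absorb the ridge term into $f$. The normal bundles of the strata are $C^1$ manifolds of dimension $m$. Cover them by countably many charts $p\mapsto(x(p),\eta(p))$. The point $x(p)$ is critical for the parameter
$$c(p)=\nabla f(x(p))+\eta(p),$$
and all critical points arise in this way. Its value is $\varphi(p)=f(x(p))-\langle c(p),x(p)\rangle$. Since $\langle\eta,dx\rangle=0$, we have $d\varphi=-\langle x,dc\rangle$ wherever $c(\cdot)$ is differentiable.

Thus, outside a null set of $c$, the critical points are given by countably many branches $x_j(c)$ defined on measurable sets. On these sets their values satisfy
$$\varphi_j(c')-\varphi_j(c)=-\langle x_j(c),c'-c\rangle+o(\|c'-c\|).$$
At each point of $\{\varphi_j=\varphi_k\}$ that is a density point of this set, it follows that $x_j(c)=x_k(c)$. This proves (A) for almost every $c$. The set of $\theta$ violating (A) is a projection of a $\sigma$-compact set. It is therefore measurable, and null by Fubini's theorem.

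For (B), note that almost every $q$ lies in $\mathcal R$ and is a differentiability point of $\nabla f\circ\Pi$. At such a point $D\Pi$ is the identity on $E$, so the compression equals
$$P_ED(\nabla f\circ\Pi)(q)|_E+\lambda I .$$
This is singular for only finitely many $\lambda$. The pairs $(q,\lambda)$ excluded so far thus form a null set. Apply the second fact to the map $(q,\lambda)\mapsto(\Phi_\lambda(q),\lambda)$. ∎

The next statement allows inexact gradients, as needed in Section 4. Write
$$D_t=\langle z_{t+1}-z_t,x_{t+1}-x_t\rangle\ge0 .$$

**Proposition 1.** Let $x_t=\nabla d^*(z_t)$ and $z_{t+1}=z_t-\nabla f_\theta(x_t)+e_t$. Suppose that $e_t\to0$, that $\sum_tD_t<\infty$, and that $f_\theta(x_t)$ converges. Under (A), there is a stationary point $x^*$ with
$$\frac1t\sum_{s<t}\|x_s-x^*\|\to0,\qquad \frac{z_t}t\to v:=-\nabla f_\theta(x^*).$$
Under (A) and (B), $x_t\to x^*$.

*Proof.* **Step 1: convergence on average.** By (1), $x_{t+1}-x_t\to0$. The vector $p_t=z_t-\nabla d_1(x_t)$ lies in $\partial h(x_t)$ and has norm $\mathcal O(t)$. Since $\nabla d_1$ is continuous and monotone,
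$$p_{t+1}-p_t+\nabla f_\theta(x_t)\to0,\qquad \langle p_{t+1}-p_t,x_{t+1}-x_t\rangle\le D_t .$$
Suppose $tD_t\to0$ and $x_t\to\bar x$ along a subsequence. Then $(\bar x,-\nabla f_\theta(\bar x))$ is a stalling pair, so $\bar x$ is critical by Lemma 1.

Let $\Sigma$ be the set of critical points with value $\lim f_\theta(x_t)$. By (A) it has at most one element. For $\delta>0$, let $\mathcal T_\delta$ be the set of times $t\ge1$ with $\operatorname{dist}(x_t,\Sigma)\ge\delta$. By compactness and the previous paragraph, $tD_t$ is bounded away from zero for large $t\in\mathcal T_\delta$. Hence
$$\sum_{t\in\mathcal T_\delta}\frac1t<\infty .$$
It follows that $\Sigma$ is nonempty, say $\Sigma=\{x^*\}$. By Kronecker's lemma each $\mathcal T_\delta$ has density zero, which gives both limits.

Let $\Delta=\max_{\mathcal X}d-\min_{\mathcal X}d$. The definition of $x_t$ gives
$$\langle z_t,u-x_t\rangle\le\Delta\quad\text{for all }u\in\mathcal X. \tag{3}$$
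Dividing by $t$ shows that every accumulation point lies in $F(v)$. In particular $x^*\in F(v)$, so $x^*$ is stationary.

**Step 2: no excursions.** Put $q^*=x^*+v$ and $E=E(q^*)$, and take $r$ as in Lemma 2. Let $\bar x$ be an accumulation point with $\|\bar x-x^*\|<r/2$, and let $g=-\nabla f_\theta(\bar x)$. We claim that $P_Eg=0$. Suppose not.

As in the Brøndsted–Rockafellar theorem, we replace $z_t$ by an exact normal at a nearby point. Fix $K>16\Delta/r^2$ and set
$$x_t'=\Pi(x_t+z_t/K),\qquad v_t=z_t+K(x_t-x_t')\in\mathcal N_{\mathcal X}(x_t').$$
The projection inequality and (3) give $K\|x_t'-x_t\|^2\le\Delta$. So $\|x_t'-x_t\|\le r/4$, and $v_t-z_t$ is bounded.

Pass to a subsequence with $x_t\to\bar x$ and $x_t'\to x'$. Then $q_t=x_t'+v_t/t$ tends to $x'+v$, which is within $3r/4$ of $q^*$. Since $x'\in F(v)$, Lemma 2 gives $x'-\bar x\in E$ and $E(q_t)\to E$. It also shows that, for large $t$ in the subsequence,
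$$u_t=x_t'+r\,\frac{P_{E(q_t)}g}{\|P_{E(q_t)}g\|}\in F(v_t).$$
Consequently,
$$\langle z_t,x_t-u_t\rangle\le\langle z_t-v_t,x_t-u_t\rangle\le C,\qquad \lim\,\langle g,u_t-x_t\rangle\ge\tfrac34r\|P_Eg\| .$$

Fix an integer $k\ge1$. The optimality of $x_{t+k}$ and of $x_t$ gives
$$\langle z_{t+k}-z_t,u_t-x_{t+k}\rangle\le\langle z_t,x_t-u_t\rangle+d(u_t)-d(x_t)\le C+\Delta .$$
Since the steps vanish, $x_{t+k}\to\bar x$ and $z_{t+k}-z_t\to kg$ along the subsequence. Thus $\frac34kr\|P_Eg\|\le C+\Delta$ for every $k$, which is impossible. The claim follows.

For small $e\in E$, Lemma 2 gives $\Phi_\lambda(q^*+e)=\nabla f_\theta(x^*+e)+c+v$. Also $v\perp E$. By (B), the map $e\mapsto P_E\nabla f_\theta(x^*+e)$ therefore has an isolated zero at $0$. So $x^*$ is isolated among the accumulation points. These form a connected set, because the sequence is bounded and its steps vanish. Hence $x_t\to x^*$. ∎

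We can now prove Theorem 1. As in Liu et al. (2022), smoothness and (1) give
$$f_\theta(x_{t+1})\le f_\theta(x_t)-(1-aL_\theta/2)D_t. \tag{4}$$
So $f_\theta(x_t)$ converges and $\sum_tD_t<\infty$. Apply Lemma 3 and Proposition 1 with $e_t=0$. ∎

**Remark 2.** On a polytope or a strictly convex body, part ii) holds for each fixed $\lambda$, including $\lambda=0$, and almost every $c$. Indeed, $\lambda$ was varied only to make the compression in (B) invertible. On a polytope, $D\Phi_\lambda$ is the identity on $E^\perp$. On a strictly convex body, $E$ is $\{0\}$ or $\mathbb R^m$. In both cases invertibility of $D\Phi_\lambda$ suffices. In particular, follow the regularized leader, with any regularizer from Definition 2 and $a<2/L$, converges to a Nash equilibrium in every finite potential game after almost every choice of additive bonuses for the actions.

### Proof of Theorem 2

Assume (A) and (B). The solutions of $\Phi_\lambda(q)=c$ are isolated and form a compact set, so there are finitely many stationary points. Fix one, $x^*$, and put
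$$v=-\nabla f_\theta(x^*),\quad E=E(x^*+v),\quad T=E^\perp,\quad H=\nabla^2f_\theta(x^*),\quad H_E=P_EH|_E .$$
By (B), $H_E$ is invertible. The next lemma separates a fast motion along the faces from a slow motion across them.

**Lemma 4.** Near $(x^*,v)$, the graph of $\mathcal N_{\mathcal X}$ has a $C^2$ parametrization $(X(\omega,b),V(\omega))$, with $(\omega,b)$ near $0$ in $T\times E$. There is also a linear map $J:T\to T$, independent of $a$ and with real nonzero eigenvalues, such that the following holds.

Let $z_{t+1}=z_t-\nabla f_\theta(x_t)+e_t$ and $\varepsilon_t=1/(t+1)$. Suppose
$$\hat x+az_t=X(\omega_t,b_t)+a\,t\,V(\omega_t) \tag{5}$$
with $(\omega_t,b_t,e_t,\varepsilon_t)$ small. Then (5) holds at time $t+1$ with
$$b_{t+1}=(I-aH_E)b_t+R_1,\qquad \omega_{t+1}=\omega_t-\varepsilon_t(J\omega_t+P_THb_t+R_2). \tag{6}$$
The remainders are $C^1$ functions of $(\omega_t,b_t,e_t,\varepsilon_t)$. They vanish when $(\omega_t,b_t,e_t)=0$, and their derivatives in $(\omega,b)$ vanish at the origin. If $x^*$ is a local minimizer, all eigenvalues of $H_E$ and $J$ are positive.

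*Proof.* The constant rank theorem for $\nu$ gives a parametrization in which $V$ is an immersion and $\partial_bX(0)$ is the inclusion of $E$. Put $W=\partial_\omega X(0)$. Monotonicity of the normal cone gives
$$\langle W\omega+b,DV(0)\omega\rangle\ge0\quad\text{for all }\omega,b.$$
So $DV(0)$ has range $T$, and we take it to be the inclusion of $T$. Then $K=P_TW$ satisfies $\langle K\omega,\omega\rangle\ge0$.

Since $X$ takes values in $\mathcal X$, we have $\langle V,dX\rangle=0$. Differentiating this identity shows that $K$ is symmetric. By adding a linear function of $\omega$ to $b$, we arrange that $P_EHW=0$. Then $HW=SK$, where
$$S=P_T(H-HH_E^{-1}P_EH)|_T .$$
Define $J=I+SK$. It has the same eigenvalues as the symmetric map $I+K^{1/2}SK^{1/2}$. In these coordinates, $D\Phi_\lambda$ sends $(\omega,b)$ to $(J\omega+P_THb)+H_Eb$. So $J$ is invertible by (B).

Write $\omega_{t+1}=\omega+\varepsilon\xi$ and $b_{t+1}=b^+$. Equation (5) at time $t+1$ becomes
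$$\frac{X(\omega+\varepsilon\xi,b^+)-X(\omega,b)}a+\int_0^1DV(\omega+s\varepsilon\xi)\,\xi\,ds+V(\omega)+\nabla f_\theta(X(\omega,b))=e .$$
This equation is $C^1$ in all variables, including at $\varepsilon=0$. When $(\omega,b,e)=0$, it is solved by $(\xi,b^+)=0$. Its linearization at the origin is
$$(b^+-b)/a+\xi+J\omega+Hb=e .$$
The implicit function theorem gives (6).

Finally, $f_\theta\circ X$ has zero gradient at $0$. The differentiated identity $\langle V,dX\rangle=0$ shows that its Hessian form there is
$$\langle b,H_Eb\rangle+\langle\omega,(K+KSK)\omega\rangle .$$
At a local minimizer this form is nonnegative. Then $H_E$ and $I+K^{1/2}SK^{1/2}$ are positive semidefinite and invertible. ∎

We now prove Theorem 2. By Proposition 1, $x_t=\Pi(\hat x+az_t)$ tends to some stationary point $x^*$, and $z_t/t\to v$. Hence (5) holds for large $t$, with $(\omega_t,b_t)\to0$.

Split each of $b$ and $\omega$ into a *stable* and an *unstable* block, corresponding to the positive and negative eigenvalues of $H_E$ and $J$. Give the $b$-blocks the speed $s=1$ and the $\omega$-blocks the speed $s=\varepsilon_t$. Since $a\|H_E\|<1$, there are Euclidean norms on the blocks and $\mu\in(0,1)$ with the following property for large $t$. The maps $I-aH_E$ and $I-\varepsilon_tJ$ multiply norms by at most $1-\mu s$ on stable blocks, and by at least $1+\mu s$ on unstable blocks.

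Fix $\eta\in(0,\mu/2)$ and measure $(\omega,b)$ by its largest block norm. Scale down the norms of the $\omega$-blocks, and then restrict to a small closed ball and to large $t$. This makes $R_1$ and $P_THb+R_2$ $\eta$-Lipschitz in $(\omega,b)$.

*Suppose some unstable block is nontrivial.* Take two orbits that remain in the ball from time $t_0$ on, and let $\rho>0$ be the norm of their difference at some time. Suppose $\rho$ is attained on an unstable block. After one step, that block has norm at least $(1+\mu\varepsilon_t/2)\rho$, while the stable blocks have norm at most $\rho$. The situation therefore repeats forever. Since $\sum_t\varepsilon_t=\infty$, the difference becomes unbounded, a contradiction.

So two such orbits with equal stable coordinates at time $t_0$ coincide. Their states at time $t_0$ form a closed set, which is null by Fubini's theorem. By (5), the corresponding values of $\hat x+az_{t_0}$ form a null set too. The update $q\mapsto q-a\nabla f_\theta(\Pi(q))$ of $\hat x+az_t$ is bi-Lipschitz, so these values come from a null set of $\hat x$. Discard these sets for all $t_0$ and all such $x^*$.

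*Suppose all blocks are stable.* Let $0<\gamma<\gamma'<\gamma^*$ and $\rho_t=\max\{\|\omega_t\|,\|b_t\|\}$. We may choose the norms so that, with $\eta$ as small as we wish,
$$\begin{aligned}\|b_{t+1}\|&\le(1-\mu)\|b_t\|+\eta\rho_t+C\|e_t\|,\\ \|\omega_{t+1}\|&\le(1-\gamma'\varepsilon_t)\|\omega_t\|+\varepsilon_t(\eta\rho_t+C\|e_t\|).\end{aligned} \tag{7}$$
For CDA we have $e_t=0$, so $\rho_{t+1}\le(1-\gamma\varepsilon_t)\rho_t$ for large $t$. Thus $\rho_t=\mathcal O(t^{-\gamma})$. Both $\|x_t-x^*\|$ and $\operatorname{res}(x_t)\le\|\nabla f_\theta(x_t)+V(\omega_t)\|$ are $\mathcal O(\rho_t)$.

The same estimate shows that every orbit started in the ball at a late time converges to $x^*$. By (4), $f_\theta(X(\omega,b))\ge f_\theta(x^*)$ throughout the ball. Now let $x\in\mathcal X$ be near $x^*$, and put $x^+=\Pi(x-a\nabla f_\theta(x))$. The vector $(x-x^+)/a-\nabla f_\theta(x)$ is normal at $x^+$ and close to $v$, so $x^+$ is of the form $X(\omega,b)$. Therefore
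$$f_\theta(x)\ge f_\theta(x^+)\ge f_\theta(x^*).$$
So $x^*$ is a local minimizer. A nearby point with the same value would also be a local minimizer, hence critical. By (A), the minimizer is strict. ∎

## 4. Distributed Dual Averaging for Generic Nonconvex Problems

We use Algorithm 1 of Liu et al. (2022), applied to the local costs $f_{i,\theta}=f_i+\frac\lambda2\|\cdot\|^2-\langle c,\cdot\rangle$.

**Algorithm 1 (DDA).** Set $z_{i,0}=0$, $x_{i,0}=\nabla d^*(0)$ and $s_{i,0}=\nabla f_{i,\theta}(x_{i,0})$. For $t\ge0$, each agent $i$ computes
$$\begin{aligned}z_{i,t+1}&=\textstyle\sum_jp_{ij}^{(t)}(z_{j,t}-s_{j,t}),\\ x_{i,t+1}&=\nabla d^*(z_{i,t+1}),\\ s_{i,t+1}&=\textstyle\sum_jp_{ij}^{(t)}s_{j,t}+\nabla f_{i,\theta}(x_{i,t+1})-\nabla f_{i,\theta}(x_{i,t}).\end{aligned}$$

### 4.1 Analysis setup

Following Duchi et al. (2012), we track $\bar z_t=\frac1n\sum_iz_{i,t}$ and $y_t=\nabla d^*(\bar z_t)$. Let $\tilde z_t$ and $\tilde s_t$ be the stacked deviations of the $z_{i,t}$ and $s_{i,t}$ from their means. Double stochasticity keeps the mean of the $s_{i,t}$ equal to the mean local gradient. Hence
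$$\bar z_{t+1}=\bar z_t-\nabla f_\theta(y_t)+e_t,\qquad \sqrt n\,\|e_t\|\le aL_\theta\|\tilde z_t\|. \tag{8}$$
Put $D_t=\langle\bar z_{t+1}-\bar z_t,y_{t+1}-y_t\rangle$. Smoothness gives
$$|f_\theta(y_{t+1})-f_\theta(y_t)+D_t|\le\|e_t\|\,\|y_{t+1}-y_t\|+\tfrac{L_\theta}2\|y_{t+1}-y_t\|^2. \tag{9}$$
Write $\|\cdot\|_{\mathbb E}=(\mathbb E\|\cdot\|^2)^{1/2}$. Assumption 3 and (1) give
$$\begin{aligned}\|\tilde z_{t+1}\|_{\mathbb E}&\le\beta\big(\|\tilde z_t\|_{\mathbb E}+\|\tilde s_t\|_{\mathbb E}\big),\\ \|\tilde s_{t+1}\|_{\mathbb E}&\le\beta\|\tilde s_t\|_{\mathbb E}+L_\theta\big(\sqrt n\|y_{t+1}-y_t\|_{\mathbb E}+a\|\tilde z_{t+1}\|_{\mathbb E}+a\|\tilde z_t\|_{\mathbb E}\big).\end{aligned} \tag{10}$$

### 4.2 Convergence and its rate

**Theorem 3.** Suppose Assumptions 1–3 hold and $aL_\theta\le(1-\beta)^2/3$. Each conclusion below holds almost surely, with a stationary point $x^*$ that may be random and is common to all agents.

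i) For every $\lambda$ and almost every $c$, $\frac1t\sum_{s<t}\|x_{i,s}-x^*\|\to0$.

ii) For almost every $\theta$, $x_{i,t}\to x^*$.

iii) In ii), let $f$ be $C^2$ and $d(x)=\|x-\hat x\|^2/(2a)$. Whenever $x^*$ is a local minimizer, $\|x_{i,t}-x^*\|=\mathcal O(t^{-\gamma})$ for every $\gamma<\gamma^*$.

The exceptional sets are those of Theorem 1, so they do not depend on the network.

### Proof of Theorem 3

**Parts i) and ii).** For a horizon $N$, define
$$\mathsf Z^2=\sum_{t\le N}\|\tilde z_t\|_{\mathbb E}^2,\quad \mathsf S^2=\sum_{t\le N}\|\tilde s_t\|_{\mathbb E}^2,\quad \mathsf Y^2=n\sum_{t<N}\|y_{t+1}-y_t\|_{\mathbb E}^2,\quad \mathsf D=n\sum_{t<N}\mathbb ED_t .$$
By (10),
$$(1-\beta)\mathsf Z\le\mathsf S,\qquad (1-\beta)\mathsf S\le\|\tilde s_0\|+L_\theta\mathsf Y+2aL_\theta\mathsf Z .$$
The stepsize condition then gives $aL_\theta\mathsf Z\le\|\tilde s_0\|+L_\theta\mathsf Y$. By (1), $L_\theta\mathsf Y^2\le\mathsf D/3$. Summing (9) and using (8), we obtain
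$$\mathsf D\le C+aL_\theta\mathsf Z\mathsf Y+\tfrac12L_\theta\mathsf Y^2\le C+\|\tilde s_0\|\sqrt{a\mathsf D}+\tfrac12\mathsf D ,$$
with $C$ independent of $N$. So $\mathsf D$ and $\mathsf Z$ are bounded uniformly in $N$.

Almost surely, therefore, $\sum_tD_t$ and $\sum_t\|\tilde z_t\|^2$ are finite. Then $e_t\to0$, and by (9) the increments of $f_\theta(y_t)$ are absolutely summable. Proposition 1 applies to $(y_t,\bar z_t)$. The bound $\|x_{i,t}-y_t\|\le a\|\tilde z_t\|$ transfers its conclusions to every agent.

**Part iii).** Fix one of the finitely many local minimizers $x^*$, and let $0<\gamma<\gamma'<\gamma^*$. By Lemma 4 all blocks are stable. So (7) applies to $(y_t,\bar z_t)$ for large $t$, as long as $(\omega_t,b_t,e_t)$ lies in a small neighborhood $U$ of zero.

Square both inequalities in (7), apply Young's inequality and take $\eta$ small. For $\Lambda_t=\|\omega_t\|^2+\varepsilon_t\|b_t\|^2$ and some $\kappa>0$, this gives
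$$\Lambda_{t+1}\le(1-2\gamma\varepsilon_t)\Lambda_t-\kappa\varepsilon_t\rho_t^2+C\varepsilon_t\|e_t\|^2. \tag{11}$$
In $U$ we also have $f_\theta(y_t)-f_\theta(x^*)\le C\rho_t^2$. After shrinking $U$, we have $f_\theta(y_{t+1})\ge f_\theta(x^*)$ there as well.

Take a large $t_0$. Let $\tau$ be the first time $t\ge t_0$ at which $(\omega_t,b_t,e_t)$ is undefined or lies outside $U$. Define weights by $w_{t_0}=1$ and $w_{t+1}(1-2\gamma\varepsilon_t)=w_t$, so that $w_t\asymp t^{2\gamma}$. Below, $C_0$ may depend on $t_0$, while $C$ does not. Neither depends on $N$.

Summation by parts and (11), with sums over $t_0\le t<\min\{\tau,N\}$, give
$$\sum w_t\big(f_\theta(y_t)-f_\theta(y_{t+1})\big)\le C_0+C\sum w_t\varepsilon_t\rho_t^2\le C_0+\frac C{t_0}\sum w_t\|e_t\|^2. \tag{12}$$

Redefine $\mathsf Z,\mathsf S,\mathsf Y,\mathsf D$ with sums starting at $t_0$. Inside the expectations, insert the factor $w_t\mathbf 1_{\{t\le\tau\}}$ for the first two and $w_t\mathbf 1_{\{t<\tau\}}$ for the last two. The event $\{t<\tau\}$ is determined before $P^{(t)}$ is drawn, so (10) remains valid on it. Since $w_{t+1}/w_t\to1$, the argument above gives, for large $t_0$,
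$$aL_\theta\mathsf Z\le C_0+\tfrac54L_\theta\mathsf Y .$$
Now (8), (9) and (12) imply
$$\mathsf D\le C_0+\frac C{t_0}(aL_\theta\mathsf Z)^2+aL_\theta\mathsf Z\mathsf Y+\tfrac12L_\theta\mathsf Y^2\le C_0(1+\sqrt{\mathsf D})+\Big(\frac7{12}+\frac C{t_0}\Big)\mathsf D .$$
For large $t_0$, this bounds $\mathsf D$ and $\mathsf Z$ uniformly in $N$.

Thus $\sum_tw_t\|\tilde z_t\|^2<\infty$ almost surely on $\{\tau=\infty\}$. On this event $\tilde z_t$ and $e_t$ are $\mathcal O(t^{-\gamma})$. By (11) so is $\omega_t$, and by (7) so is $b_t$. Up to probability zero, the event $\{y_t\to x^*\}$ is covered by the events $\{\tau=\infty\}$ for large $t_0$. Taking a sequence of exponents $\gamma\uparrow\gamma^*$ completes the proof. ∎

## 5. Examples

### 5.1 The exponent is attained and can be arbitrarily small

Let $\mathcal X$ be the unit ball with $m\ge2$, and take $f=0$, $\lambda<0$ and $c\ne0$. The only local minimizer is $x^*=c/\|c\|$. Here $E=\{0\}$, $S=\lambda I$ and $K=(I-x^*x^{*\top})/(\|c\|+|\lambda|)$. Hence
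$$\gamma^*=\frac{\|c\|}{\|c\|+|\lambda|}.$$

Put $q_t=\hat x+az_t$. For almost all $\theta$ in this range and almost all $\hat x$, Theorem 2 gives $x_t\to x^*$, so $\|q_t\|\sim a(\|c\|+|\lambda|)t$. At each step, the component $q_t^\perp$ orthogonal to $c$ is multiplied by $1+a|\lambda|/\max\{1,\|q_t\|\}$. For large $t$, therefore,
$$\operatorname{res}(x_t)=\|c\|\,\|q_t^\perp\|/\|q_t\|=t^{-\gamma^*+o(1)} .$$
When $\|c\|<|\lambda|$, the squared residual decays more slowly than $1/t$, although the squared steps are $\mathcal O(t^{-2})$.

### 5.2 The perturbation is needed even for convex costs

Projected gradient descent with $a<2/L$ converges on every smooth convex problem over a compact convex set. We show that Euclidean dual averaging does not. Bolte and Pauwels (2022) obtained divergence of mirror descent with a specially constructed Legendre function. Here both the proximal function and the constraint are standard.

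We work with symmetric $3\times3$ matrices under the Frobenius norm. Let $\mathcal X=\{x\succeq0:\operatorname{tr}x\le1\}$ and $\hat x=\operatorname{diag}(0,0,1)$. Put $g_1(s)=s$, $g_2(s)=s\,(3+\sin\log(1+s))$, and
$$f(x)=\frac12\sum_{j=1}^2\int_0^\infty e^{-g_j(s)}\,(s\,x_{33}-x_{j3})_+^2\,ds .$$
This function is convex. Its gradient is Lipschitz on the whole space, say with constant $L$.

**Proposition 2.** With $\theta=0$ and $d(x)=\|x-\hat x\|^2/(2a)$, the CDA iterates fail to converge for every $a\in(0,2/L)$.

*Proof.* The matrix $q_t=\hat x+az_t$ has a zero upper left $2\times2$ block. Let $p_t\in\mathbb R^2$ hold the first two entries of its last column. If $t=0$ or $p_t\ne0$, then $q_t$ has exactly one positive eigenvalue $\sigma_t$. If moreover $\sigma_t\le1$, then $x_t$ is the positive part of $q_t$:
$$x_t=\tau_t\binom{r_t}{1}\binom{r_t}{1}^{\!\top},\qquad r_t=\frac{p_t}{\sigma_t},\qquad \tau_t=\frac{\sigma_t}{1+\|r_t\|^2}.$$
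For $p_t\ge0$, the update then reads
$$p_{t+1,j}=p_{t,j}+\tfrac a2\tau_tW_j(r_{t,j}),\qquad W_j(r)=\int_0^\infty u\,e^{-g_j(r+u)}du. \tag{13}$$
Half the squared norm of the positive part is a 1-smooth function of the matrix, with the positive part as its gradient. Also $\langle\nabla f(x),x\rangle\ge\|\nabla f(x)\|^2/L$, since $\nabla f(0)=0$. Hence
$$\sigma_{t+1}^2\le\sigma_t^2-2a\langle\nabla f(x_t),x_t\rangle+a^2\|\nabla f(x_t)\|^2\le\sigma_t^2 .$$
As $\sigma_0=1$, these formulas hold for all $t$ by induction.

We next show that $\sigma_t$ has a positive limit. Since $1\le g_j'\le5$,
$$\tfrac1{25}e^{-g_j(r)}\le W_j(r)\le e^{-g_j(r)},\qquad \int_0^\infty u^2e^{-g_j(r+u)}du\le50\,W_j(r).$$
Let $\ell_t=p_{t,1}+p_{t,2}$. Using $\langle\nabla f(x),x\rangle=2f(x)$, we get for $t\ge1$
$$\sigma_{t+1}\ge\frac{\langle q_{t+1},x_t\rangle}{\sigma_t}=\sigma_t-\frac{2af(x_t)}{\sigma_t}\ge\sigma_t\Big(1-200\,\frac{\ell_{t+1}-\ell_t}{\ell_t^2}\Big).$$
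The increments of $\ell_t$ lie in $(0,a]$, so the last fractions are summable. Thus $\sigma_t\downarrow\sigma_\infty>0$.

Both coordinates of $p_t$ tend to infinity. Otherwise (13) would give $\sum_t\tau_t<\infty$. Then $p_t$ would be bounded and $\tau_t$ bounded away from zero, a contradiction.

By (13), the sum
$$\Theta_t=\sum_{s<t}\frac{p_{s+1,j}-p_{s,j}}{W_j(r_{s,j})}$$
is the same for $j=1$ and $j=2$. Let $t'$ be the last time with $p_{t',j}\le p_{t,j}-1$. Since $r_{s,j}$ increases with $s$,
$$e^{g_j(r_{t',j})}\le\Theta_t\le25\,p_{t,j}\,e^{g_j(r_{t,j})},\qquad r_{t',j}/r_{t,j}\to1 .$$
Hence $g_1(r_{t,1})\sim\log\Theta_t\sim g_2(r_{t,2})$, which means
$$r_{t,1}/r_{t,2}=3+\sin\log(1+r_{t,2})+o(1).$$
The logarithm tends to infinity with vanishing increments. So the ratio of the first two diagonal entries of $x_t$ has both $4$ and $16$ as limit points. Their sum tends to $\sigma_\infty>0$, so $x_t$ does not converge. ∎

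## 6. Conclusion

On tame convex sets, dual averaging converges to a stationary point after almost every perturbation of the cost, both centrally and over stochastic networks. In the Euclidean case, the rate exponent at a local minimizer is set by the cost and the curvature of the constraint. It is independent of the network and can be arbitrarily small. Convexity of the cost cannot replace the perturbation. We leave open whether tameness of the constraint can be removed, and whether DDA also avoids saddle points from almost every start.

## References

- Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (2026a). (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.
- Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (2026b). Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004.
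- Bolte, J., Daniilidis, A., and Lewis, A.S. (2011). Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*, 36.
- Bolte, J., Daniilidis, A., Lewis, A.S., and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18.
- Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 195.
- Chen, H., Fan, J., and So, A.M.-C. (2026). A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.
- Drusvyatskiy, D., Ioffe, A.D., and Lewis, A.S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26.
- Duchi, J.C., Agarwal, A., and Wainwright, M.J. (2012). Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Trans. Autom. Control*, 57.
- Federer, H. (1969). *Geometric Measure Theory*. Springer.
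- Kleinberg, R., Piliouras, G., and Tardos, É. (2009). Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*.
- Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*, 176.
- Liu, C., Wu, X., Yi, X., Shi, Y., and Johansson, K.H. (2022). Rate analysis of dual averaging for nonconvex distributed optimization. arXiv:2211.06914.
- Liu, T., Saad, E.M., Kotłowski, W., and Orabona, F. (2025). Dual averaging converges for nonconvex smooth stochastic optimization. arXiv:2505.21394.
- Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Math. Program.*, 120.
- Palaiopanos, G., Panageas, I., and Piliouras, G. (2017). Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. *NeurIPS*.
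- van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, 84.
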